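# Statistical Models Whose Minimax Conditional Regret Does Not Depend on the Observations

Claude

*Autonomous unpublished manuscript*

## Abstract

The logarithm of the normalizing constant of the conditional normalized maximum likelihood distribution CNML3 is a minimax conditional regret. Kojima and Komaki found that, for the multinomial model, this constant is the same for all observed samples of a given size. We determine every model on a finite alphabet with this property. A closed set of distributions with a strictly positive member has it if and only if, up to a sufficient statistic, it is a product of multinomial models. No smoothness, connectedness or exponential structure is assumed. It suffices to require the property for one prediction horizon and infinitely many sample sizes. Among steep natural exponential families on the line whose variance grows at most quadratically, the constant is finite and independent of the observations exactly for the normal, Poisson and binomial families.

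## 1 Introduction

Let $x^N=(x_1,\dots,x_N)$ be observations and $y^M=(y_1,\dots,y_M)$ future variables, modelled as independent draws from a member of a family $\mathcal M$. Grünwald (2007) gave three conditional versions of the normalized maximum likelihood distribution of Shtarkov (1987). The third is
$$
q_{\mathrm{CNML3}}(y^M|x^N)=\frac{p(y^M|\hat\theta(x^N,y^M))}{Z_{N,M}(x^N)},\qquad
Z_{N,M}(x^N):=\int p(y^M|\hat\theta(x^N,y^M))\,dy^M,
$$
where $\hat\theta$ is the maximum likelihood estimator (MLE). The number $\log Z_{N,M}(x^N)$ is the minimax conditional regret-3. For $M=1$ it is the regret of the predictive NML learner of Fogel and Feder (2018), without covariates.

Kojima and Komaki (2014) proved that the Bayes projection of CNML3 equals the Bayesian predictive density based on the latent information prior when the following conditions hold for all $N$ and $M$.

**B1.** $\mathrm E_\theta\log\{p(y^M|\theta)/p(y^M|\hat\theta(x^N,y^M))\}$ is constant in $\theta$.

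**B2.** $Z_{N,M}(x^N)$ is constant in $x^N$.

Condition B2 says that no sample leaves the future harder to predict than another. For normal means it follows from translation invariance. Kojima and Komaki (2014, Lemma 4) also proved it for the multinomial model, where it is a combinatorial identity of Abel type. They expected many regular models to satisfy it and proposed to look for sufficient conditions. We ask the converse question: **which models does this identity characterize?**

Theorem 1 answers the question on finite alphabets: B2 singles out the products of multinomial models. Theorem 2 treats exponential families on the line. Together they show that, within these two classes, the normal location family is the only nontrivial model satisfying both B1 and B2.

We know of no earlier necessary condition for B2. The closest statistical result concerns CNML2. Bartlett et al. (2013) showed that, among one-dimensional natural exponential families, it is horizon-independent only for the normal, gamma and Tweedie-$3/2$ families. We borrow their idea of expanding an exact identity in the inverse sample size.

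For an exponential family, the second-order term of our expansion is, up to constants, the scalar curvature of Abreu (1998). Molitor (2019) showed that a one-dimensional exponential family on a finite set with constant scalar curvature is binomial. In higher dimensions, rigidity of the corresponding toric Kähler metrics has been studied under the Einstein equation. Arezzo et al. (2012) treat dimension at most four, and Caibăr and Loi (2026) survey later work, including a preprint of Huang covering all dimensions. Condition B2 does not directly supply the Einstein equation, and we do not use these results. Moreover, smoothness, exponential structure and integrality of the sufficient statistic must all be deduced from B2.

Section 2 fixes notation. Section 3 contains the theorems, Section 4 gives a numerical example, and Section 5 lists open questions. The longer proofs are in the Appendix.

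## 2 Preliminaries

We write $|r|$ for the sum of the coordinates of a real vector and $\|r\|$ for the Euclidean norm. The set $\mathbf N$ contains $0$. The letter $K$ denotes positive constants whose value may change.

### 2.1 Models on a Finite Alphabet

Let $X$ be finite. A *model* is a closed set $\mathcal M$ of probability vectors on $X$ whose set $\mathcal M^\circ$ of strictly positive members is nonempty. For a count vector $n\in\mathbf N^X$, let $\hat p(n)$ maximize $q^n:=\prod_xq_x^{n_x}$ over $q\in\mathcal M$. Ties may be broken by any rule that depends only on $n$. Then
$$
Z_{N,M}(n)=\sum_{|k|=M}\binom Mk\,\hat p(n+k)^k,\qquad |n|=N .
$$

We call $\mathcal M$ a *multinomial product* if there is a statistic $T=(T_1,\dots,T_J)$ such that $\mathcal M$ consists of all distributions of the following form:

- the $T_j$ are independent;
- $T_j$ is multinomial with $t_j$ trials, $d_j+1$ cells and arbitrary cell probabilities;
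- the conditional distribution of $x$ given $T$ is a fixed, strictly positive one.

The case $J=0$ is a single distribution. Other examples are independence models for contingency tables and the Hardy–Weinberg model.

### 2.2 Finite Exponential Families

Let $A\subset\mathbf R^d$ be a finite set whose convex hull $P$ has nonempty interior $P^\circ$. Given weights $w_a>0$, put
$$
z_i=e^{\theta_i},\qquad f=\sum_{a\in A}w_az^a,\qquad p_a=\frac{w_az^a}{f},\qquad m=\nabla_\theta\log f,\qquad V=\frac{\partial m}{\partial\theta}.
$$
We regard $p_a$ as an analytic function of the mean $m\in P^\circ$. It extends continuously to $P$, and on a face it gives the family conditioned on that face. In the closed family, the MLE is unique and is obtained by matching the mean (Barndorff-Nielsen, 1978, Chapter 9).

By Jacobi's formula, $\sum_j\partial V_{ij}/\partial m_j=\partial\log\det V/\partial\theta_i$. Hence
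$$
S:=\sum_{i,j}\frac{\partial^2V_{ij}}{\partial m_i\partial m_j}
=\operatorname{div}_m\nabla_\theta\log\det V
=\operatorname{tr}\big(V^{-1}\nabla^2_\theta\log\det V\big).\tag{1}
$$

## 3 Main Results

**Theorem 1.** *For a model $\mathcal M$ on a finite alphabet, the following are equivalent.*

(a) *$Z_{N,M}$ is independent of the observations for all $N,M\ge1$.*

(b) *$Z_{N,M}$ is independent of the observations for some $M\ge1$ and infinitely many $N$.*

(c) *$\mathcal M$ is a multinomial product.*

*In this case,*
$$
Z_{N,M}=\prod_{j=1}^J\ \sum_{i=0}^{t_jM}\binom{d_j+i-1}{i}\frac{(t_jM)!}{(t_jM-i)!\,\{t_j(N+M)\}^i}.\tag{2}
$$

The main work is to derive (c) from (b). Lemmas 1–8 all assume the following weaker form of (b), with $M$ fixed.

**C.** For every $N$ in an infinite set $\mathcal N$, the function $Z_{N,M}$ takes a single value $C_N$ on strictly positive count vectors.

Limits in $N$ are taken along $\mathcal N$. Lemmas 1 and 4–8 are proved in the Appendix. The first lemma treats condition C as a discrete elliptic equation.

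**Lemma 1.** *The limit $c:=\lim N(C_N-1)/M$ exists and is finite. For every $r\in(0,\infty)^X$, the function $\sum_xr_x\log q_x$ has a unique maximizer $\hat p(r)$ in $\mathcal M$. The map $\hat p$ is smooth and satisfies*
$$
\sum_x\frac{\partial\hat p_x}{\partial r_x}=\frac c{|r|}.\tag{3}
$$

**Lemma 2.** *$\mathcal M^\circ$ is a full exponential family of dimension $d=c$.*

*Proof.* The map $\hat p$ is a smooth retraction of the open simplex onto $\mathcal M^\circ$. The image of a smooth retraction of a connected manifold is a closed connected submanifold (Bröcker and Jänich, 1982, Theorem 5.13). Let $d$ be its dimension, let $q(\theta)$ be a local parametrization, and put $l=\log q$.

Fix $\theta$ and define $\mathcal J(r)=-\sum_xr_x\nabla^2l_x(\theta)$. Then $I:=\mathcal J(q)$ is the Fisher information, which is positive definite. Let $W\subset\mathbf R^X$ be the span of $1,\partial_1l,\dots,\partial_dl$. Take $v\perp W$ and $r=q+tv$ with $t$ small. The implicit function theorem, applied to the likelihood equation, gives $\hat p(r)=q$ and $\partial\hat\theta/\partial r_x=\mathcal J(r)^{-1}\nabla l_x$. Thus (3) reads
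$$
c=\operatorname{tr}\{(I+t\mathcal J(v))^{-1}I\}.
$$
At $t=0$ we obtain $c=d$. The coefficient of $t^2$ is $\operatorname{tr}\{(I^{-1/2}\mathcal J(v)I^{-1/2})^2\}$, so $\mathcal J(v)=0$.

Consequently $\partial_i\partial_jl\in W$; that is, the statistical curvature of Efron (1975) vanishes. Hence $W$ is constant along $\mathcal M^\circ$, and $\log\mathcal M^\circ\subset\log q+W$. Thus $\mathcal M^\circ$ is an open and closed subset of a $d$-dimensional full exponential family, and so equals it. ∎

Suppose that $d\ge1$, and let $T$ be a minimal canonical statistic. We apply the notation of Section 2.2 to the distribution of $T(y_1)+\dots+T(y_M)$. For strictly positive counts, $Z_{N,M}$ equals
$$
Z_\varepsilon(\mu):=\sum_{a\in A}p_a\big((1-\varepsilon)\mu+\varepsilon a\big),\qquad
\varepsilon=\frac M{N+M},\quad \mu=\frac MN\sum_iT(x_i).
$$
Differentiating the first two moments of $(p_a)$ with respect to $m$ gives
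$$
Z_\varepsilon(\mu)=1+d\varepsilon+\tfrac12\{S(\mu)+d(d+1)\}\varepsilon^2+O(\varepsilon^3).\tag{4}
$$

**Lemma 3.** *There is a function $C(\varepsilon)$ such that*
$$
Z_\varepsilon(\mu)=C(\varepsilon)\qquad(\mu\in P,\ 0\le\varepsilon<1).\tag{5}
$$
*In particular, $S$ is constant.*

*Proof.* Expand $Z_\varepsilon(\mu)=\sum_ic_i(\mu)\varepsilon^i$, locally uniformly on $P^\circ$. Suppose that $c_0,\dots,c_{i-1}$ are constant. Any $\mu,\mu'\in P^\circ$ are limits of values $\mu_N,\mu_N'$ arising from strictly positive counts. By condition C,
$$
0=\varepsilon^{-i}\{Z_\varepsilon(\mu_N)-Z_\varepsilon(\mu'_N)\}\longrightarrow c_i(\mu)-c_i(\mu').
$$
So every $c_i$ is constant. Analyticity in $\varepsilon$ and continuity in $\mu$ give (5). ∎

**Lemma 4.** *For each vertex of $P$ there are affine coordinates in which that vertex is $0$ and*
$$
\{0,e_1,\dots,e_d\}\subset A\subset\mathbf N^d .
$$
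*The functions $p_a$ extend holomorphically to a neighborhood of $P$ in $\mathbf C^d$.*

Fix such coordinates. By scaling $f$ and translating $\theta$, assume $w_0=w_{e_i}=1$. Now $f$ is a polynomial, so $z$ is an algebraic function of $m\in\mathbf C^d$, possibly with several branches.

Call an irreducible hypersurface *exceptional* if, near its general point, some branch of $z_1,\dots,z_d$ or $f$ fails to be holomorphic and nonzero. There are finitely many exceptional hypersurfaces; let $\mathcal H$ be their union. Sets of complex codimension two affect neither monodromy nor holomorphic extension. Hence all branches of these functions are holomorphic and nonzero off $\mathcal H$.

**Lemma 5.** *Every exceptional hypersurface is a hyperplane defined by a real equation.*

**Lemma 6.** *Every exceptional hyperplane contains a point of $A$.*

Lemma 6 is the central step. It says that every possible singular hypersurface passes through $P$, where Lemma 4 shows that the $p_a$ are regular.

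**Lemma 7.** *The functions $p_a$ are polynomials in $m$.*

**Lemma 8.** *There are a partition $I_1,\dots,I_J$ of $\{1,\dots,d\}$ and positive integers $N_j$ such that*
$$
f=\prod_{j=1}^J\Big(1+\frac1{N_j}\sum_{i\in I_j}z_i\Big)^{N_j}.
$$

*Proof of Theorem 1.* Clearly (a) implies (b).

Assume (c). The normalizing constant factorizes, so consider one factor and put $n=t_jM$ and $d=d_j$. Functions on $A=\{a\in\mathbf N^d:|a|\le n\}$ are identified with polynomials of degree at most $n$. The number $Z_\varepsilon(\mu)$ is the trace of the operator
$$
(B\phi)(a)=\sum_bp_b\big((1-\varepsilon)\mu+\varepsilon a\big)\phi(b).
$$
By the formula for multinomial factorial moments, $B$ multiplies a monomial of degree $i$ by $\varepsilon^in!/\{(n-i)!\,n^i\}$, up to terms of lower degree. This proves (2) and (a).

Assume (b), and let $\mathcal E$ be the closure of $\mathcal M^\circ$. We first show that $\mathcal E$ is a multinomial product. This is trivial if $d=0$. Otherwise, in the chosen coordinates $T$ takes the value $0$, so $T(X)\subset A\subset\mathbf N^d$. Thus $f$ is the $M$-th power of the generating polynomial of $T$. By Lemma 8 and unique factorization, $N_j=t_jM$ with integers $t_j$, and that generating polynomial is $\prod_j(1+\sum_{I_j}z_i/N_j)^{t_j}$. This is the required form.

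It remains to show that $\mathcal M=\mathcal E$. Otherwise, choose $q\in\mathcal M\setminus\mathcal E$ with maximal support $Y\subsetneq X$. For large $N\in\mathcal N$, the normalizing constants of $\mathcal M$ and $\mathcal E$ agree on strictly positive counts, and therefore on all counts.

Let $n$ have support $Y$. If $k$ is not supported in $Y$, maximality gives $\hat p(n+k)\in\mathcal E$. Cancelling these terms, we obtain
$$
\sum_{\operatorname{supp}k\subset Y}\binom Mk\hat p(n+k)^k=\sum_{\operatorname{supp}k\subset Y}\binom Mk\hat p_{\mathcal E}(n+k)^k .\tag{6}
$$
Let $n/N\to q$. Then $\hat p(n+k)\to q$, so the left side tends to $1$. The right side tends to $q^*(Y)^M$, where $q^*\in\mathcal E$ has the same mean of $T$ as $q$. The support of $q^*$ is the preimage under $T$ of the smallest face containing that mean, and it contains $Y$. Hence it equals $Y$.

Let $\mathcal M_Y$ and $\mathcal E_Y$ consist of the members supported in $Y$. Since $Y$ corresponds to a face, $\mathcal E_Y$ is a multinomial product. For counts with support $Y$, the estimator $\hat p_{\mathcal E}$ lies in $\mathcal E_Y$, and then maximality shows that $\hat p$ lies in $\mathcal M_Y$. So (6) says that $\mathcal M_Y$ and $\mathcal E_Y$ satisfy condition C on $Y$ with the same constants. By Lemmas 1 and 2, $\mathcal E_Y^\circ\subset\mathcal M_Y^\circ$ are full exponential families of the same dimension. They coincide, which contradicts $q\notin\mathcal E$. ∎

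**Remark 1.** In (b), a single value of $N$ is not enough. Any model with unique MLEs that is invariant under a transitive group of permutations of $X$ has constant $Z_{1,M}$. The convention on ties is also needed. For the Bernoulli model $\{1/3,2/3\}$, breaking ties by ignoring the last observation gives $Z_{N,1}\equiv1$ for every odd $N$.

We now turn to the real line. Consider a steep natural exponential family, so that the mean $m$ ranges over the interior of the convex hull of the support. When the sample mean is an endpoint, the MLE is the point mass there. Let $V(m)$ be the variance function.

**Theorem 2.** *Assume that $V(m)\le K(1+m^2)$. The following are equivalent.*

(a) *$Z_{N,M}$ is finite and independent of the observations for all $N,M\ge1$.*

(b) *The same holds for some $M\ge1$ and infinitely many $N$.*

(c) *The family is an affine image of a normal, Poisson or binomial family.*

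*For the gamma, negative binomial and generalized hyperbolic secant families, $Z_{N,M}$ is always infinite.*

*Proof.* Let $p(y|m)$ be the density of the mean of $y^M$ with respect to a base measure $\lambda$. With $\mu$ the mean of $x^N$ and $\varepsilon=M/(N+M)$,
$$
Z_{N,M}=Z_\varepsilon(\mu)=\int p\big(y\,|\,\mu+\varepsilon(y-\mu)\big)\lambda(dy),\qquad
\partial_m\log p(y|m)=\frac{M(y-m)}{V(m)}.\tag{7}
$$

Assume (c). The binomial case is in Theorem 1. In the normal case, a change of variables gives $Z_\varepsilon=1/(1-\varepsilon)$. The Poisson case gives the same value by the identity $\sum_ke^{-t-\varepsilon k}(t+\varepsilon k)^k/k!=1/(1-\varepsilon)$ of Jensen (1902). Thus (a) holds, and (a) implies (b).

Assume (b), and fix $\varepsilon_0\in(0,1)$ and $\mu_0$ with $Z_{\varepsilon_0}(\mu_0)<\infty$. Let $\mu$ range over a compact set of means, let $\varepsilon$ be small, and suppose $|y|>\varepsilon^{-1/10}$. Integrating the second identity in (7) and using the bound on $V$ gives
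$$
\log\frac{p(y|\mu_0+\varepsilon_0(y-\mu_0))}{p(y|\mu+\varepsilon(y-\mu))}\ge\frac{|y|}{K(1+\varepsilon|y|)}\ge\frac{\varepsilon^{-1/10}}{K}.
$$
These $y$ therefore contribute $O(\varepsilon^3)$ to $Z_\varepsilon(\mu)$. For the remaining $y$, the second-order Taylor remainder of the integrand in $\varepsilon$ is at most $K\varepsilon^3(1+|y|)^6p(y|\mu)$. All moments are locally bounded in $\mu$, so
$$
Z_\varepsilon(\mu)=1+\varepsilon+\Big(1+\frac{V''(\mu)}{2M}\Big)\varepsilon^2+O(\varepsilon^3)
$$
locally uniformly. As in Lemma 3, $V''$ is constant. By Morris (1982), the family is an affine image of one of the six named in the theorem, and the last three are those with $V''>0$.

Suppose finally that $V''>0$. After a reflection, the means are unbounded above. The cumulants of $y$ satisfy $\kappa_{i+1}=V\kappa_i'/M$, so $y/m$ converges in law under $p(\cdot|m)$ to a gamma variable as $m\to\infty$. For large $m$ and $y\ge2m/\varepsilon$ we have $m\le\mu+\varepsilon(y-\mu)\le y$. By (7),
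$$
\int_{y\ge2m/\varepsilon}p(y|\mu+\varepsilon(y-\mu))\,\lambda(dy)\ge\int_{y\ge2m/\varepsilon}p(y|m)\,\lambda(dy).
$$
The right side has a positive limit as $m\to\infty$. Hence $Z_\varepsilon(\mu)=\infty$. ∎

**Remark 2.** Kojima and Komaki (2014, Examples 4 and 6) include the exponential and Weibull scale families among the models satisfying B2. Their change of variables is valid, but the integral diverges. In the exponential case, its integrand as a function of $s=\sum_iy_i$ is asymptotic to a positive multiple of $1/s$. Thus CNML3 is undefined for these models.

**Corollary 1.** *Consider a finite-alphabet model with more than one member, or a family as in Theorem 2. It satisfies B2 with finite constants, and B1 on a nonempty open subset of the model, if and only if it is a normal location family.*

*Proof.* The normal case is Example 5 of Kojima and Komaki (2014). By Theorems 1 and 2, it remains to exclude multinomial products and the Poisson family. By exchangeability, the quantity in B1 is $-M/(N+M)$ times the expected log likelihood ratio for $N+M$ observations. In these families that expectation is positive and analytic in the mean, and it tends to zero as the mean approaches a vertex of its range. So it is constant on no open set. ∎

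## 4 Numerical Example

Take three binary variables $(x,x',x'')$, with $N=4$ and $M=1$. Suppose that $x$ and $x''$ are conditionally independent given $x'$, and let $n_0,n_1$ be the counts of $x'$. The explicit MLE gives
$$
Z_{N,1}=\frac1{N+1}\sum_{i=0,1}\frac{(n_i+2)^2}{n_i+1}.
$$
The table compares this model with three multinomial products, for which we use (2).

| Model | $n_0=0$ | $n_0=1$ | $n_0=2$ |
|---|---|---|---|
| Mutual independence | 1.728 | 1.728 | 1.728 |
| $x$ independent of $(x',x'')$ | 1.920 | 1.920 | 1.920 |
| Conditional independence | 2.240 | 2.150 | 2.133 |
| Saturated | 2.400 | 2.400 | 2.400 |

Thus B2 already fails for a decomposable graphical model with a rational MLE, lying between two models that satisfy it.

## 5 Conclusion

On a finite alphabet, the identity found by Kojima and Komaki characterizes the multinomial model up to products and sufficiency. Conditions B1 and B2 never hold together for a nontrivial model there.

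Three questions remain open here. The first is to remove the growth condition from Theorem 2. The second is to treat multivariate families with infinite support, where products of normal, Poisson and multinomial families are natural candidates. The third is whether one sufficiently large $N$, depending only on $X$ and $M$, can replace the infinite set in Theorem 1(b).

## Appendix: Proofs of Lemmas

### A.1 Proof of Lemma 1

The function $F(r)=\max_{q\in\mathcal M}r\cdot\log q$ is finite, convex and positively homogeneous on $(0,\infty)^X$. If $q$ is a maximizer at $r$, then $g=\log q$ satisfies $g\cdot r=F(r)$ and $g\cdot r'\le F(r')$ for all $r'$. In particular, $g$ is a subgradient. Throughout, $r/|r|$ stays in a compact subset of the open simplex, so $g$ is bounded.

Write $g(n)=\log\hat p(n)$. For $|n|=N\in\mathcal N$,
$$
C_N-1=\sum_{|k|=M}\binom Mk\big\{e^{k\cdot g(n+k)}-e^{k\cdot g(n)}\big\}.\tag{8}
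$$
Every term is nonnegative, by monotonicity of subgradients.

*The equation almost everywhere.* By Alexandrov's theorem (Villani, 2009, Theorem 14.25), for almost every $r$ there is a symmetric matrix $H$ such that all subgradients at $r'$ equal $\nabla F(r)+H(r'-r)+o(\|r'-r\|)$. Put $p=e^{\nabla F(r)}$. Since maximizers have total mass one, $Hp=0$. Taking $n=Nr/|r|+O(1)$ in (8), we find
$$
N(C_N-1)\to|r|\sum_k\binom Mkp^k\,k^\top Hk=M|r|\sum_xp_xH_{xx}.
$$
Hence $c$ exists, and almost everywhere
$$
\sum_xe^{\partial_xF}\,\partial_x^2F=c/|r|.\tag{9}
$$

*A Lipschitz bound.* Let $|n'|=N+M$, and put $g'=g(n')$ and $g^y=g(n'-Me_y)$. The term $k=Me_y$ of (8) gives $0\le g'_y-g^y_y\le K/N$. Since $g^y\cdot n'\le g'\cdot n'$, for all $x,y$ we have
$$
g^x\cdot(n'-Me_y)\le g^y\cdot(n'-Me_y)\le g'\cdot(n'-Me_y)+K/N .
$$
Optimality of $g'$ and $g^x$ also gives
$$
0\le(g'-g^x)\cdot n'\le M(g'_x-g^x_x)\le K/N .
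$$
Together these imply $g'_y-g^x_y\le K/N$ for every $y$. As $(g'-g^x)\cdot n'\ge0$ and the coordinates of $n'$ are comparable, $\|g'-g^x\|\le K/N$. Therefore
$$
\|g(n+Me_x-Me_y)-g(n)\|\le K/N\qquad(|n|=N).
$$

Let $r\ne r'$ be differentiability points of $F$ in a compact convex subset of the open simplex. The segment from $Nr$ to $Nr'$ can be followed within bounded distance by at most $KN\|r-r'\|$ steps of the form $M(e_x-e_y)$. Letting $N\to\infty$ gives $\|\nabla F(r)-\nabla F(r')\|\le K\|r-r'\|$. By homogeneity, $F\in C^{1,1}_{\rm loc}$.

*Smoothness.* Regard (9) as a linear, locally uniformly elliptic equation with locally Lipschitz coefficients. A $W^{2,2}_{\rm loc}$ solution of such an equation is $C^{i+2,\alpha}$ when the coefficients and the right side are $C^{i,\alpha}$ (Gilbarg and Trudinger, 2001, Theorem 9.19). By iteration, $F$ is smooth. The maximizer is therefore unique and equals $e^{\nabla F}$, and (9) becomes (3). ∎

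### A.2 Proof of Lemma 4

Place the vertex at $0$. By (4) and (5),
$$
\sum_{a\ne0}p_a(\varepsilon a)=d\varepsilon+O(\varepsilon^2).
$$
If $a$ is the point of $A\setminus\{0\}$ nearest to $0$ on an edge through $0$, the family on that edge gives $p_a(\varepsilon a)=\varepsilon+o(\varepsilon)$. At least $d$ edges meet at $0$, so exactly $d$ do. Take their nearest points as $e_1,\dots,e_d$, and normalize $w_0=w_{e_i}=1$. Then $A\subset[0,\infty)^d$, and $p_a(\varepsilon a)=o(\varepsilon)$ for every $a\in A':=A\setminus\{0,e_1,\dots,e_d\}$.

We claim that $|a|>1$ on $A'$. Otherwise, choose $a\in A'$ with $|a|$ minimal. The distribution $q$ with $z_i=\varepsilon^{1/|a|}$ has $q_0=1-O(\varepsilon)$ and $q_a\ge\varepsilon/K$. Since $p(\varepsilon a)$ is the MLE for weights $1-\varepsilon$ at $0$ and $\varepsilon$ at $a$,
$$
\varepsilon\log p_a(\varepsilon a)\ge(1-\varepsilon)\log q_0+\varepsilon\log q_a\ge\varepsilon\log\varepsilon-K\varepsilon .
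$$
This contradicts $p_a(\varepsilon a)=o(\varepsilon)$.

Suppose next that $A\not\subset\mathbf N^d$. Let $\beta>1$ be the least value of $|a|$ on $A\setminus\mathbf N^d$, and let $h$ be the sum of $w_az^a$ over the points of that set attaining it. Let $f_0$ be the sum of $w_az^a$ over $A\cap\mathbf N^d$, and let $S_0$ be the function (1) formed from $f_0$. For $f_0$, the map $z\mapsto m$ is biholomorphic at $0$, and $\det V=z_1\cdots z_d\det(\partial m/\partial z)$. Hence $S_0$ is analytic in $z$ at $0$.

As $\delta\downarrow0$, locally uniformly in $\theta$ with all derivatives,
$$
\delta^{-1}\log f(\delta z)=\delta^{-1}\log f_0(\delta z)+\delta^{\beta-1}h+o(\delta^{\beta-1}),\qquad
\delta^{-1}\log f_0(\delta z)\to\sum_iz_i .
$$
Regard the last expression in (1) as a differential operator applied to the cumulant function. At the function $\sum_i z_i$ we have $\nabla^2_\theta\log\det V=0$. The linearization of the operator there is therefore $D^2$, where $D=\sum_iz_i^{-1}\partial_{\theta_i}^2$. It follows that
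$$
\delta S=\delta S_0(\delta z)+\delta^{\beta-1}D^2h+o(\delta^{\beta-1}).
$$
Since $S$ is constant and $S_0$ is analytic, $D^2h$ is a polynomial in $z$. But $Dz^a=\sum_ia_i^2z^{a-e_i}$ has nonnegative coefficients. If $a$ occurs in $h$ and $a_i\notin\mathbf Z$, then $z^{a-2e_i}$ occurs in $D^2h$ with coefficient at least $w_aa_i^2(a_i-1)^2>0$. This contradiction proves $A\subset\mathbf N^d$.

Finally, in the coordinates of a suitable vertex, each point of $P$ equals $m(z)$ for some $z\in[0,\infty)^d$. There $\partial m/\partial z$ is block triangular. The indices with $z_i=0$ contribute the positive diagonal entries $\partial_{z_i}f/f$. The remaining block is the covariance matrix on the face, times a positive diagonal matrix. So $m(z)$ is locally biholomorphic, and $p_a=w_az^a/f$ extends holomorphically. ∎

### A.3 Proof of Lemma 5

All differential identities used below hold on every branch, by analytic continuation. In particular, $V\,\partial\theta/\partial m$ is the identity matrix, so $\det V\ne0$ off $\mathcal H$.

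Let $\Sigma$ be exceptional. Near a smooth point of $\mathcal H$ on $\Sigma$, take coordinates $(\ell,u)$ with $\Sigma=\{\ell=0\}$. Each branch of $z$ is meromorphic in $(s,u)$, where $s^e=\ell$ and $e\ge1$ is minimal. There are no zeros or poles off $s=0$, so
$$
z_i=s^{\nu_i}\times\text{unit},\qquad f=s^\kappa\times\text{unit},\qquad \nu\in\mathbf Z^d,\ \kappa\in\mathbf Z .
$$
Here a unit is a nonvanishing holomorphic function. Taking residues in $d\log f=m\cdot d\theta$ gives
$$
\nu\cdot m=\kappa\quad\text{on }\Sigma.\tag{10}
$$
If some branch has $\nu\ne0$, the lemma follows. If $\nu=0$, then $\kappa=0$. We show that also $e=1$, so an exceptional $\Sigma$ must have a branch with $\nu\ne0$.

Suppose $\nu=0$ and $e\ge2$. The holomorphic map $(s,u)\mapsto z$ is injective. Indeed, $z$ determines $(s^e,u)$, and distinct local inverses of $m(z)$ take distinct values at a point off $\mathcal H$. Hence this map is biholomorphic, and $\det V=s^{e-1}\times\text{unit}$. The $m$-derivatives of a holomorphic function of $(s,u)$ are $O(s^{1-e})$. Thus (1) gives
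$$
S=-\frac{e-1}{e}\,\frac{\nabla_m\ell\cdot\nabla_\theta s}{s^{e+1}}+O(s^{-e}).
$$
At $s=0$, the symmetric matrix $V$ has rank $d-1$. Its kernel contains both $\partial_s\theta$ and $\nabla_m\ell$, because $V\partial_s\theta=\partial_sm$ and $V\nabla_m\ell=\nabla_\theta(s^e)$. Therefore $\nabla_m\ell=\lambda\,\partial_s\theta$ with $\lambda\ne0$, and $\nabla_m\ell\cdot\nabla_\theta s=\lambda$. So $S$ is unbounded, contrary to Lemma 3. ∎

### A.4 Proof of Lemma 6

Take a branch with $\nu\ne0$ as in A.3. Put $\ell=\nu\cdot m-\kappa$, and complete it to affine coordinates $(\ell,u)$. Suppose that $\nu\cdot a\ne\kappa$ for every $a\in A$. For $j\in\nu\cdot A$, define
$$
P_j=\sum_{\nu\cdot a=j}p_a,\qquad\text{and let}\quad \xi=\nu\cdot\nabla_\theta .
$$

**Step 1: $P_j$ and $\xi\log\det V$ are holomorphic across $\Sigma$.**

Choose $a_j\in A$ with $\nu\cdot a_j=j$. By (5),
$$
\sum_ap_a\big(m+\varepsilon(a-a_j)\big)=C(\varepsilon).\tag{11}
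$$
The identities between Taylor coefficients in $\varepsilon$ persist on our branch. Consider that branch on a small half-ball $\{\operatorname{Im}\ell>0\}$ centered on $\Sigma$. Real translations preserve $\operatorname{Im}\ell$. Hence (11) holds on a smaller half-ball for all $\varepsilon$ in a fixed interval $[0,\varepsilon_0)$.

For fixed $\varepsilon>0$, the terms with $\nu\cdot a\ne j$ extend holomorphically across $\Sigma$, because their arguments are moved off $\Sigma$. The same is therefore true of
$$
Q_j(m,\varepsilon):=\sum_{\nu\cdot a=j}p_a\big(m+\varepsilon(a-a_j)\big).
$$
The translations in $Q_j$ preserve $\ell$, so $Q_j$ is a Laurent series in $s$ with coefficients holomorphic in $(u,\varepsilon)$. The coefficients of all powers other than $1,s^e,s^{2e},\dots$ vanish for small $\varepsilon>0$, hence identically. Thus $P_j=Q_j(m,0)$ and $D_j:=\partial_\varepsilon Q_j(m,0)$ are holomorphic in $m$. Since $V\nu=\sum_a(\nu\cdot a)p_a(a-m)$, so is
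$$
\xi\log\det V=\operatorname{div}_m(V\nu)=\sum_jj\,\{D_j+(a_j-m)\cdot\nabla_mP_j-d\,P_j\}.
$$

**Step 2: the leading coefficient of $\det V$ is constant along a nonconstant polynomial curve in $\Sigma$.**

We use a familiar device from the theory of derivations: the leading part of a locally finite derivation is locally nilpotent when it shifts degrees (see Freudenburg, 2006).

Choose $i$ with $\nu_i\ne0$, and put $\sigma=z_i^{1/\nu_i}=s\times\text{unit}$. Then $\xi\sigma=\sigma$. In the coordinates $(\sigma,u)$ we have $\xi=\sigma\partial_\sigma+(\xi u)\cdot\nabla_u$.

We first show that $\xi u$ has a pole. Otherwise, $\xi$ preserves the holomorphic functions that vanish on $\sigma=0$. The functions $\chi_k=\sum_j(j-\kappa)^kP_j$ satisfy
$$
\chi_0=1,\qquad\chi_1=\ell,\qquad\chi_{k+1}=\xi\chi_k+\ell\chi_k .
$$
So $\chi_k=0$ on $\Sigma$ for all $k\ge1$, and $\sum_j\pi(j)P_j=\pi(\kappa)$ there for every polynomial $\pi$. This fails for $\pi(t)=\prod_j(t-j)$. Consequently
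$$
\xi=\sigma\partial_\sigma+\sigma^{-\rho}\{v(u)+O(\sigma)\}\cdot\nabla_u,\qquad\rho\ge1,\quad v\not\equiv0 .
$$

Regard $v$ as a derivation. If $\phi=\sigma^k\{\phi_*(u)+O(\sigma)\}$, then
$$
\xi^R\phi=\sigma^{k-R\rho}\{v^R\phi_*+O(\sigma)\}.\tag{12}
$$
In particular, $v\phi_*=0$ whenever $\xi\log\phi$ is bounded. This applies to $f$, since $\xi\log f=\nu\cdot m$, and to $\det V$ by Step 1.

Every polynomial $h(z)$ is a finite sum of eigenfunctions of $\xi$. It is therefore annihilated by a monic polynomial in $\xi$, of degree $R$ say. By (12), $v^Rh_*=0$. Since $vf_*=0$, the leading coefficient of any function $h/f^k$ is also annihilated by a power of $v$. Along the local flow $\gamma(\tau,u)$ of $v$, that coefficient is a polynomial in $\tau$ of bounded degree.

The coordinates $u$ and $\ell$ have the form $h/f$. Write
$$
\ell=\sigma^e\{U(u)+O(\sigma)\},\qquad\det V=\sigma^b\{W(u)+O(\sigma)\},
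$$
where $U$ and $W$ are units. Then $\gamma(\tau,u)$ and $U(\gamma(\tau,u))$ are polynomials in $\tau$, and $vW=0$.

The field $\xi$ preserves the volume form
$$
d\theta=\frac{dm}{\det V}=\text{const}\cdot\sigma^{e-1-b}\{U/W+O(\sigma)\}\,d\sigma\wedge du .
$$
The leading term of this invariance is $\operatorname{div}_u(Uv/W)=0$, so $\operatorname{div}_u(Uv)=0$. Therefore
$$
U(\gamma(\tau,u))\,\det\partial_u\gamma(\tau,u)=U(u).
$$
Both factors on the left are polynomials in $\tau$, so both are constant in $\tau$. It follows that
$$
E:=(s^{-b}\det V)|_{s=0}=WU^{-b/e}
$$
is constant along the flow. Fix an initial point at which $v\ne0$, and call the resulting polynomial curve $\gamma(\tau)$.

**Step 3: no such curve exists.**

We need an elementary estimate. Let $\phi$ be holomorphic and nonzero on a disc of radius $R$, and suppose that it is constant or takes each value at most $k$ times. Then
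$$
|\phi'/\phi|\le K_k/R\quad\text{on the concentric disc of radius }R/2.\tag{13}
$$
Indeed, the image of $\log\phi$ contains no disc of radius greater than $\pi k$, and Bloch's theorem applies. Below, $\phi$ is always a fixed algebraic function restricted to a polynomial curve of bounded degree. By Bézout's theorem, a single $k$ serves throughout.

The equation of each hyperplane of $\mathcal H$ other than $\Sigma$ restricts on $(0,\gamma(\tau))$ to a polynomial in $\tau$ that is nonzero at $\tau=0$. Let $\tau$ run from $0$ to infinity along a ray that avoids the zeros of these polynomials. There is $s_1>0$ such that the points $(s^e,\gamma(\tau))$ with $|s|\le2s_1$ stay a fixed positive distance from those hyperplanes.

Continue the branch along the ray. The function $s^{-b}\det V$ has no zeros or poles off $s=0$ and has order zero along $s=0$. It therefore remains a unit on each disc $|s|<2s_1$, and its value at the center remains the constant $E$. By (13), $\det V$ is bounded along
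$$
m(\tau):=(s_1^e,\gamma(\tau)).
$$

On the other hand, $m(\tau)$ stays a fixed positive distance from $\mathcal H$. Applying (13) to each $z_i$ on coordinate discs shows that $V^{-1}=\partial\theta/\partial m$ is bounded along the ray. Moreover, the whole complex curve $m(\cdot)$ meets $\mathcal H$ at only finitely many parameters. For large $|\tau|$ we may thus apply (13) to $z_i(m(\cdot))$ on the disc of radius $|\tau|/2$ about $\tau$. This gives
$$
V^{-1}\frac{dm}{d\tau}=O(1/|\tau|).
$$
Since $m(\cdot)$ is a nonconstant polynomial curve, $\|dm/d\tau\|$ is bounded below for large $|\tau|$. The smallest singular value of the bounded matrix $V^{-1}$ therefore tends to zero. Hence $|\det V|\to\infty$, a contradiction. ∎

### A.5 Proof of Lemma 7

By Lemma 4, $p=(p_a)$ is holomorphic on $\Omega_0+iB_0$, where $\Omega_0\supset P$ is convex and open and $B_0$ is a small real ball about $0$. Since $\mathcal H$ consists of real hyperplanes, its complement is preserved by positive scaling of imaginary parts. Every loop in $(\Omega_0+i\mathbf R^d)\setminus\mathcal H$ can therefore be deformed into $(\Omega_0+iB_0)\setminus\mathcal H$. So $p$ is single-valued there. Being algebraic, it is meromorphic on the tube $\Omega_0+i\mathbf R^d$. A hyperplane of poles would meet $\Omega_0$, so $p$ is holomorphic on this tube.

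Bochner's theorem states that a holomorphic function on the tube over a connected open set extends to the tube over its convex hull (Hörmander, 1990, Theorem 2.5.10). Hence there is a largest convex open set $\Omega\supset\Omega_0$ on whose tube $p$ is holomorphic.

Suppose $\Omega\ne\mathbf R^d$. Its boundary has dimension $d-1$, so it contains a point $x$ lying on at most one hyperplane of $\mathcal H$. Let $B$ be a real ball about $x$ that meets no other.

If $x$ lies on none, then $p$ continues to the simply connected tube over $B$. If $x\in\Sigma$, then $\Sigma$ meets $\Omega$ by Lemma 6, and hence meets $B\cap\Omega$ by convexity. The fundamental group of $(B+i\mathbf R^d)\setminus\Sigma$ is generated by a small loop near a point of $\Sigma\cap B\cap\Omega$, where $p$ is holomorphic. Thus there is neither monodromy nor a pole along $\Sigma$, and again $p$ extends to the tube over $B$.

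In both cases, Bochner's theorem contradicts the maximality of $\Omega$. So each $p_a$ is entire and algebraic, and hence is a polynomial. ∎

### A.6 Proof of Lemma 8

For an exceptional hyperplane $\Sigma$, put $h_\Sigma(m)=\nu\cdot m-\kappa$ as in (10). The polynomial $p_a$ has order $h_\Sigma(a)\ge0$ along $\Sigma$ and no zeros off $\mathcal H$. Hence
$$
p_a=\text{const}\cdot\prod_\Sigma h_\Sigma(m)^{h_\Sigma(a)} .
$$
Product formulas of this kind are known from the theory of rational MLEs (Huh, 2014; Clarke and Cox, 2020). The identities $\sum p_a=1$ and $\sum p_aa=m$ show that $A\cap\Sigma$ affinely spans $\Sigma$. Thus $\Sigma$ supports a facet of $P$.

Near $0$ we have $z_i=m_i(1+O(\|m\|))$. So the coordinate hyperplanes are exceptional, with $h_\Sigma=m_i$. Write the remaining forms as $h_j=N_j-\sum_ic_{ji}m_i$, where the $N_j$ are positive integers. Then
$$
\frac1f=p_0=\prod_j\Big(\frac{h_j}{N_j}\Big)^{N_j},\qquad
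z_i=\frac{p_{e_i}}{p_0}=m_i\prod_j\Big(\frac{h_j}{N_j}\Big)^{-c_{ji}}.
$$
Substitution in $d\log f=m\cdot d\theta$ gives $\sum_idm_i+\sum_jdh_j=0$. That is, $\sum_jc_{ji}=1$ for each $i$.

Fix $i$, and let $Le_i$ be the other endpoint of the $i$-th edge at $0$. On the line $m=te_i$, only the functions $p_{ke_i}=w_{ke_i}p_0z_i^k$ are not identically zero. If $c_{ji}\ne0$, then $h_j$ vanishes at some $t=t_0$. The order of $p_{ke_i}$ at $t_0$ is affine in $k$, positive at $k=0$, and nonnegative at $k=L$. It is therefore positive for every $k<L$, and $\sum p_aa=m$ forces $t_0=L$.

Thus the $j$-th facet passes through the vertex $Le_i$ and does not contain the edge. By Lemma 4, $P$ is simple, so there is only one such facet. Hence for each $i$ exactly one $c_{ji}$ is nonzero, and it equals $1$.

The sets $I_j=\{i:c_{ji}=1\}$ form a partition, with $h_j=N_j-\sum_{I_j}m_i$ and $z_i=N_jm_i/h_j$ for $i\in I_j$. Consequently $N_j/h_j=1+\sum_{I_j}z_i/N_j$, which gives the formula for $f$. ∎

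## References

Abreu, M. (1998). Kähler geometry of toric varieties and extremal metrics. *Internat. J. Math.* 9, 641–651.

Arezzo, C., Loi, A. and Zuddas, F. (2012). On homothetic balanced metrics. *Ann. Global Anal. Geom.* 41, 473–491.

Barndorff-Nielsen, O. (1978). *Information and Exponential Families in Statistical Theory*. Wiley.

Bartlett, P., Grünwald, P., Harremoës, P., Hedayati, F. and Kotłowski, W. (2013). Horizon-independent optimal prediction with log-loss in exponential families. *COLT 2013*. arXiv:1305.4324.

Bröcker, T. and Jänich, K. (1982). *Introduction to Differential Topology*. Cambridge University Press.

Caibăr, M. and Loi, A. (2026). Compact projectively induced Kähler–Einstein surfaces. arXiv:2609.22832.

Clarke, P. and Cox, D. A. (2020). Moment maps, strict linear precision, and maximum likelihood degree one. *Adv. Math.* 370. arXiv:1810.03672.

Efron, B. (1975). Defining the curvature of a statistical problem. *Ann. Statist.* 3, 1189–1242.

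Fogel, Y. and Feder, M. (2018). Universal supervised learning for individual data. arXiv:1812.09520.

Freudenburg, G. (2006). *Algebraic Theory of Locally Nilpotent Derivations*. Springer.

Gilbarg, D. and Trudinger, N. S. (2001). *Elliptic Partial Differential Equations of Second Order*. Springer.

Grünwald, P. (2007). *The Minimum Description Length Principle*. MIT Press.

Hörmander, L. (1990). *An Introduction to Complex Analysis in Several Variables*, 3rd ed. North-Holland.

Huh, J. (2014). Varieties with maximum likelihood degree one. *J. Algebr. Stat.* 5, 1–17.

Jensen, J. L. W. V. (1902). Sur une identité d'Abel et sur d'autres formules analogues. *Acta Math.* 26, 307–318.

Kojima, M. and Komaki, F. (2014). Relations between the conditional normalized maximum likelihood distributions and the latent information priors. arXiv:1412.7794.

Molitor, M. (2019). One-dimensional exponential families with constant Hessian scalar curvature. arXiv:1906.02271.

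Morris, C. N. (1982). Natural exponential families with quadratic variance functions. *Ann. Statist.* 10, 65–80.

Shtarkov, Y. M. (1987). Universal sequential coding of single messages. *Probl. Inf. Transm.* 23, 175–186.

Villani, C. (2009). *Optimal Transport: Old and New*. Springer.
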